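# Fault Tolerant ML up to the Breakdown Point: Minimax Rates without Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study synchronous stochastic convex optimization with $m$ heterogeneous workers, of which a fraction $\delta<1/2$ may be Byzantine. Let $\kappa=\delta/(1-2\delta)$. We show that the minimax excess loss after $T$ rounds is

$$
\Theta\left(\frac{LD^2}{T^2}+\sigma D\sqrt{\frac{1/m+\ln(1+\kappa)}{T}}+\sqrt{\kappa}\,\xi D\right),
$$

where $L,D,\sigma,\xi$ are the smoothness, diameter, noise level and heterogeneity. The constants are absolute, so the rate is sharp all the way to the breakdown point $\delta=1/2$. It holds for all $T\ge2$ when $\delta\le1/3$, and after $O(\log m\log\log m)$ rounds otherwise. Guarantees based on black-box robust aggregators have at least $\kappa$ in place of $\ln(1+\kappa)$. Our algorithm is not given $L$, $\sigma$ or $\xi$, and it remains optimal for noise with only a $p$-th moment, $1<p\le2$.

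## 1 Introduction

A model trained on many machines is exposed to the failure of any of them. In the Byzantine model, a fraction $\delta$ of the workers may collude and send arbitrary messages. Learning becomes impossible at $\delta=1/2$. We ask how much accuracy must be lost at each smaller value of $\delta$.

The usual defense passes the workers' messages through a robust aggregator, whose squared error is at most $c_\delta$ times the variance of its honest inputs. Dahan and Levy (2024) combined such an aggregator with double momentum. Their main theorem bounds the excess loss by

$$
O\left(\frac{G^*D+LD^2}{T}+\tilde\sigma D\sqrt{\frac{1/m+c_\delta}{T}}+\sqrt{c_\delta}\,\xi D\right).\tag{1}
$$

Here $G^*$ is the gradient norm at the constrained optimum, and $\tilde\sigma^2=2\sigma^2+8D^2\sigma_L^2$, where $\sigma_L\le L$ measures how the noise varies with the query point. The theorem requires smooth sample losses and a learning rate set from $L$.

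Every aggregator has $c_\delta\ge\kappa=\delta/(1-2\delta)$ (Allouah et al., 2023). No choice of aggregator can therefore remove the factor $\sqrt\kappa$ from the last two terms of (1). We show that this factor is necessary for heterogeneity, but that for noise the correct factor is $\sqrt{\ln(1+\kappa)}$. Our contributions are as follows.

- **A logarithmic cost of noise.** We replace $c_\delta$ by $\ln(1+\kappa)$ in the noise term (Theorem 4.1). With an honest majority of one worker, this term drops from $\sigma D\sqrt{m/T}$ to $\sigma D\sqrt{\ln m/T}$. We train three models, one of which has an error independent of $\kappa$, and merge them by two line searches. The thin majority then matters only in scalar estimates.
- **Faster optimization without tuning.** The first term becomes $LD^2/T^2$, uniformly in $\delta$. The quantities $G^*$ and $\sigma_L$ disappear, and only the average loss has to be smooth and convex. The method needs the domain, $\delta$ and $T$.
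- **A matching lower bound.** The logarithm is necessary for every algorithm, even with homogeneous data (Theorem 4.2).

**Related Work.** Worker momentum with robust aggregation was developed by Karimireddy et al. (2021, 2022) and Allouah et al. (2023). Ruan et al. (2026) determine its error floors. For strongly convex objectives, Shi et al. (2025) study accelerated stochastic methods, and Gaucher et al. (2026) study acceleration with exact local gradients. All of these works use a robust aggregator. Shi et al. also prove a noise lower bound that is linear in $c_\delta$, for methods that see the workers only through a worst-case aggregator. Our method lies outside that class.

Alistarh et al. (2018) filter workers by their cumulative gradients. They cover every $\delta<1/2$ without acceleration, assuming homogeneous data and a known almost-sure bound on the noise. We use their two cumulative statistics. Filtering over time also appears in the online mean estimation of Kane et al. (2023), and trimming around a robust anchor is the idea behind the CTMA rule of Dahan and Levy. Our base optimizer and its step-size analysis come from Rodomanov et al. (2024).

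Producing a short list and then choosing from it is the approach of list-decodable learning (Charikar et al., 2017), used in federated learning by Liu et al. (2024). In mean estimation near the breakdown point, the optimal error is of order $\sqrt\kappa$ under bounded covariance and $\sqrt{\ln\kappa}$ for Gaussians (see Chen et al., 2024). In our problem, heterogeneity follows the first law and noise follows the second, although the noise need not have light tails.

## 2 Setting

There are $m$ workers and a known integer $b<m/2$. A fixed, unknown set $\mathcal G$ of $n\ge m-b$ workers is honest. We minimize

$$
f(x)=\frac1n\sum_{i\in\mathcal G}f_i(x),\qquad f_i(x)=\mathbb E_{z\sim\mathcal D^{(i)}}f_i(x;z),
$$

over a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter at most $D$. The excess loss is $\Delta(x)=f(x)-f(x^*)$, where $x^*$ is a minimizer over $\mathcal K$.

In round $s$ the server broadcasts a point $q_s\in\mathcal K$. Each honest worker returns an unbiased gradient $g_s^i=\nabla f_i(q_s;z_s^i)$, computed on a fresh independent sample. The other workers return arbitrary vectors $g_s^i$, which may depend on the whole past and on the current honest samples. The server knows who sent each message. Our method uses this information, whereas that of Dahan and Levy does not need it.

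**Notation.** Norms are Euclidean and $[a]_+=\max\{a,0\}$. We set

$$
\delta=\frac bm,\qquad \kappa=\frac b{m-2b},\qquad \theta=4(1+\kappa),\qquad \rho=1-\frac1p,
$$

with $p$ as below. The symbol $\lesssim$ hides a factor that depends only on $p$.

**Assumptions.** The following hold for all $x,y\in\mathcal K$.

- **Smoothness:** $f$ is convex and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.
- **Noise:** $\mathbb E\|\nabla f_i(x;z)-\nabla f_i(x)\|^p\le\sigma^p$ for all $i\in\mathcal G$, where $p\in(1,2]$.
- **Heterogeneity:** $\frac1n\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\xi^2$.

The assumptions behind (1) imply these with $p=2$, that is, $\rho=1/2$.

We use the following inequality for martingale differences $Z_u$ in a Euclidean space of any dimension:

$$
\mathbb E\max_s\Big\|\sum_{u\le s}Z_u\Big\|^p\le C_p^p\sum_u\mathbb E\|Z_u\|^p.\tag{2}
$$

For $p=2$ this is Doob's inequality, with $C_2=2$. For $p<2$ it follows from Doob's inequality, the Hilbert-space square function inequality (Burkholder, 1988), and $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_p}$.

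## 3 Robust Aggregation across Rounds

We need two aggregation rules. The first handles a stream of vectors when two thirds of the workers behave well. The second estimates one scalar under any honest majority.

### 3.1 History Trimmed Aggregator (HTA)

> **Algorithm 1: HTA, with parameter $b\le m/3$.** In round $s$, receive vectors $v_s^1,\dots,v_s^m$.
>
> 1. Set $M_s^i=\sum_{u\le s}v_u^i$. Let $A_s$ be the coordinate-wise median of $M_s^1,\dots,M_s^m$.
> 2. Give worker $i$ the score $r_s^i=\max_{u\le s}\|M_u^i-A_u\|$.
> 3. Let $\lambda_s$ be the $(2b+1)$-th largest score, rounded up to an element of $\{0\}\cup\{2^j:j\in\mathbb Z\}$.
> 4. Return $S_s=\{i:r_s^i\le\lambda_s\}$ and $\hat v_s=|S_s|^{-1}\sum_{i\in S_s}v_s^i$.

The rounding limits how much the sets $S_s$ can change. The resulting guarantee is deterministic, so the comparison set $\mathcal H$ below may be chosen after the run and may contain Byzantine workers. Section 4.2 uses both freedoms.

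**Lemma 3.1.** *Run HTA for $Q$ rounds. Let $P_1,\dots,P_Q$ be any vectors, and set $R_i=\max_s\|M_s^i-P_s\|$. Let $\mathcal H\subseteq[m]$ have size at least $m-b$, and let $\Sigma$ be the sum of the $b$ largest values of $R_i$ over $i\in\mathcal H$. Then*

$$
\Big\|\sum_{s\le Q}\hat v_s-\frac1{|\mathcal H|}\sum_{i\in\mathcal H}M_Q^i\Big\|\lesssim\frac\Sigma m.
$$

*Proof.* If $b=0$, then $S_s=\mathcal H=[m]$ and the left side vanishes. Otherwise set $\tau=\Sigma/b$, which is at least the average of $R_i$ over $\mathcal H$.

*The anchor.* By Markov's inequality, $\mathcal H'=\{i\in\mathcal H:R_i\le8\tau\}$ has size at least $\frac78\cdot\frac23m=\frac7{12}m$. In each coordinate, at least $m/2$ of the vectors $M_s^i$ are as far from $P_s$ as the median is. At least $|\mathcal H'|-m/2\ge|\mathcal H'|/7$ of them belong to $\mathcal H'$. Summing squares over the coordinates gives $\|A_s-P_s\|^2\le7(8\tau)^2$, so $\|A_s-P_s\|\le22\tau$.

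*The threshold.* At least $b+1$ of the $2b+1$ workers with the largest final scores lie in $\mathcal H$. One of them has $R_i\le\tau$, and hence a score of at most $23\tau$. Thus $\lambda_Q\le46\tau$.

*Changes of weights.* Let $\pi_s$ be the uniform distribution on $S_s$. The uniform distributions on two sets $U,V$ are at $\ell_1$ distance

$$
\frac{2\max\{|U\setminus V|,|V\setminus U|\}}{\max\{|U|,|V|\}}.\tag{3}
$$

Each $S_s$ omits at most $2b$ workers and has size at least $m/3$. Hence $\|\pi_s-\pi_{s+1}\|_1\le12b/m$.

Scores and thresholds are nondecreasing. If $\lambda_{s+1}=\lambda_s$, it follows that $S_{s+1}\subseteq S_s$ and $\|\pi_s-\pi_{s+1}\|_1\le6|S_s\setminus S_{s+1}|/m$. For a fixed value $\lambda$, the steps with $\lambda_{s+1}=\lambda$ therefore have total $\ell_1$ movement at most $24b/m$. The distinct thresholds sum to at most $2\lambda_Q$, so

$$
\sum_{s<Q}\lambda_{s+1}\|\pi_s-\pi_{s+1}\|_1\le\frac{48b\lambda_Q}m\lesssim\frac\Sigma m.\tag{4}
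$$

*Summation by parts.* Since each $\pi_s$ sums to one,

$$
\sum_{s\le Q}\hat v_s=\sum_i\pi_Q^iM_Q^i+\sum_{s<Q}\sum_i(\pi_s^i-\pi_{s+1}^i)(M_s^i-A_s).
$$

Every $i\in S_s\cup S_{s+1}$ satisfies $\|M_s^i-A_s\|\le\lambda_{s+1}$, so (4) bounds the double sum.

It remains to bound $\sum_i(\pi_Q^i-\pi_{\mathcal H}^i)(M_Q^i-P_Q)$, where $\pi_{\mathcal H}$ is uniform on $\mathcal H$. For $i\in S_Q$ we have $\|M_Q^i-P_Q\|\le68\tau$, and (3) gives $\|\pi_Q-\pi_{\mathcal H}\|_1\le6b/m$. These workers contribute at most $408\Sigma/m$. The at most $2b$ workers in $\mathcal H\setminus S_Q$ contribute at most $2\Sigma/|\mathcal H|\le3\Sigma/m$. ∎

### 3.2 Slope Estimation under a Thin Majority

Now let $b<m/2$ be arbitrary. Fix $q\in\mathcal K$, a vector $v$ with $\|v\|\le D$, and integers $k,B\ge1$. The server queries $q$ for $(2k-1)B$ rounds. It splits the values $\langle g_s^i,v\rangle$ of worker $i$ into $2k-1$ batches of size $B$ and takes the median $\psi_i$ of the batch means. This is the median-of-means estimator (Nemirovski and Yudin, 1983). The output $\hat\psi$ is a median of $\psi_1,\dots,\psi_m$.

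**Lemma 3.2.** *The estimate satisfies*

$$
\mathbb E|\hat\psi-\langle\nabla f(q),v\rangle|\lesssim\theta^{1/(pk)}\sigma DB^{-\rho}+\sqrt\theta\,\xi D.
$$

*Proof.* For $i\in\mathcal G$, let $X_i=|\psi_i-\langle\nabla f_i(q),v\rangle|$ and $Y_i=D\|\nabla f_i(q)-\nabla f(q)\|$. Put $h=\lceil(n-m/2)/2\rceil$, and let $X_{(h)},Y_{(h)}$ be the $h$-th largest values in the two families. Since $n\ge m-b$,

$$
\frac nh\le\frac{2n}{n-m/2}\le\frac{4(m-b)}{m-2b}=\theta.
$$

At most $2(h-1)<n-m/2$ honest workers have $X_i>X_{(h)}$ or $Y_i>Y_{(h)}$. More than $m/2$ of the $\psi_i$ are thus within $X_{(h)}+Y_{(h)}$ of $\langle\nabla f(q),v\rangle$, and so is $\hat\psi$. The heterogeneity assumption gives $Y_{(h)}\le\sqrt\theta\,\xi D$.

By (2) and Markov's inequality, an honest batch mean deviates from its expectation by more than $u$ with probability at most $(C_p\sigma DB^{-\rho}/u)^p$. The event $X_i>u$ requires $k$ such deviations among $2k-1$ independent batches. As $\binom{2k-1}k\le4^k$, we obtain

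$$
\Pr(X_i>u)\le(a/u)^{pk},\qquad a=4C_p\sigma DB^{-\rho}.
$$

Markov's inequality for the number of such workers gives $\Pr(X_{(h)}>u)\le\min\{1,\theta(a/u)^{pk}\}$. Integrating over $u$ yields $\mathbb EX_{(h)}\le\frac p{p-1}\,a\,\theta^{1/(pk)}$. ∎

## 4 Synchronous Robust Training

### 4.1 Accelerated Training with HTA

We run the universal fast gradient method of Rodomanov et al. (2024) on trimmed gradients. Its error depends on three statistics of the gradient errors. To let HTA control all three, we lift each gradient to $\mathbb R^d\times\mathbb R\times(\mathbb R^d)^{2N}$ by the linear maps

$$
\begin{aligned}
\Phi_{2t-1}\,g&=t\,\big(g,\ \langle g,w_{t-1}-w_0\rangle/D,\ e_{2t-1}\otimes g\big),\\
\Phi_{2t}\,g&=t\,\big(0,\ \langle g,w_t-w_{t-1}\rangle/D,\ e_{2t}\otimes g\big).
\end{aligned}
$$

Here the $w_t$ are the iterates below, and $e_s\otimes g$ places $g$ in slot $s$. The map $\Phi_s$ is known before round $s$ and has operator norm at most $\sqrt3N$.

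> **Algorithm 2: $\mathrm{Train}(V,b',N)$, for $V\subseteq[m]$ and $b'\le|V|/3$.**
>
> Start a new copy of HTA on the workers in $V$, with parameter $b'$. In round $s$, query all workers, feed $(\Phi_sg_s^i)_{i\in V}$ to HTA, and set $\hat g_s=|S_s|^{-1}\sum_{i\in S_s}g_s^i$.
>
> Choose $x_0=w_0\in\mathcal K$ and set $\Lambda_0=0$. For $t=1,\dots,N$:
>
> 1. In round $2t-1$, query $y_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}w_{t-1}$.
> 2. Choose $w_t\in\arg\min_{w\in\mathcal K}\big\{t\langle\hat g_{2t-1},w\rangle+\frac{\Lambda_{t-1}}2\|w-w_{t-1}\|^2\big\}$.
> 3. In round $2t$, query $x_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}w_t$.
> 4. With $\ell_t=\|w_t-w_{t-1}\|$ and $\beta_t=t\langle\hat g_{2t}-\hat g_{2t-1},w_t-w_{t-1}\rangle$, set
> $$\Lambda_t=\Lambda_{t-1}+\frac{[\beta_t-\Lambda_{t-1}\ell_t^2/2]_+}{D^2+\ell_t^2/2}.$$
>
> Return $x_N$.

The next lemma is a pathwise form of the analysis of Rodomanov et al., which allows biased gradients. Its proof is in Appendix A.1.

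**Lemma 4.1.** *Let $E=\sum_{s\le2N}\Phi_s(\hat g_s-\nabla f(q_s))$. On every run,*

$$
\Delta(x_N)\le\frac{16LD^2+7D\|E\|}{N^2}.
$$

For a given run and every $i\in[m]$, define

$$
M_s^i=\sum_{u\le s}\Phi_ug_u^i,\qquad P_s=\sum_{u\le s}\Phi_u\nabla f(q_u),\qquad R_i=\max_{s\le2N}\|M_s^i-P_s\|.
$$

By linearity, $E=\sum_s\hat v_s-P_{2N}$.

**Lemma 4.2.** *For $1\le j\le n$, let $\Sigma_j$ be the sum of the $j$ largest $R_i$ with $i\in\mathcal G$. Then*

$$
\frac{\mathbb E\Sigma_j}{nN^2}\lesssim\sigma\Big(\frac j{nN}\Big)^\rho+\xi\sqrt{\frac jn},
\qquad
\frac1{N^2}\,\mathbb E\Big\|\frac1n\sum_{i\in\mathcal G}M_{2N}^i-P_{2N}\Big\|\lesssim\frac\sigma{(nN)^\rho}.
$$

*Proof.* For honest $i$, let $Z_s^i=\Phi_s(g_s^i-\nabla f_i(q_s))$. These are martingale differences with $\mathbb E\|Z_s^i\|^p\le(\sqrt3N\sigma)^p$. We have $R_i\le X_i+Y_i$, where

$$
X_i=\max_s\Big\|\sum_{u\le s}Z_u^i\Big\|,\qquad Y_i=\sqrt3N\sum_{s\le2N}\|\nabla f_i(q_s)-\nabla f(q_s)\|.
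$$

Inequality (2) gives $(\mathbb EX_i^p)^{1/p}\lesssim\sigma N^{2-\rho}$. Minkowski's inequality gives $(\frac1n\sum_{i\in\mathcal G}Y_i^2)^{1/2}\le2\sqrt3N^2\xi$. By Hölder's inequality,

$$
\Sigma_j\le j^\rho\Big(\sum_{i\in\mathcal G}X_i^p\Big)^{1/p}+\sqrt j\,\Big(\sum_{i\in\mathcal G}Y_i^2\Big)^{1/2}.
$$

Taking expectations and using Jensen's inequality proves the first claim.

The vector in the second claim equals $\frac1n\sum_s\sum_{i\in\mathcal G}Z_s^i$. Its $2nN$ terms are martingale differences when ordered by round and then by worker, so (2) applies. ∎

### 4.2 Three Candidate Models

When $\delta>1/3$, Algorithm 2 may fail. It can only fail if many workers are far from the true gradient path, and the distances between workers then tell us whom to drop.

> **Algorithm 3: $\mathrm{Candidates}(N)$.**
>
> 1. Let $V_1=[m]$ and $x^{(1)}=\mathrm{Train}(V_1,\lfloor m/3\rfloor,N)$. During this run, record $\mathrm{dist}(i,j)=\max_s\|M_s^i-M_s^j\|$.
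> 2. Choose a worker $c$ that minimizes the $\lceil m/3\rceil$-th smallest of the numbers $\mathrm{dist}(c,j)$, $j\in[m]$.
> 3. Sort the workers by distance from $c$. Form $V_2$ by deleting the first $\lceil m/3\rceil$ workers from $[m]$, and $V_3$ by deleting the last $\lceil m/3\rceil$ from $[m]$.
> 4. For $j=2,3$, let $x^{(j)}=\mathrm{Train}(V_j,\lfloor|V_j|/3\rfloor,N)$.

**Lemma 4.3.** *For $m\ge2$ and every $b<m/2$,*

$$
\mathbb E\min_{j\le3}\Delta(x^{(j)})\lesssim\frac{LD^2}{N^2}+\frac{\sigma D}{N^\rho}+\xi D.
$$

*Proof.* Write $R_i^{(j)}$ for $R_i$ in run $j$, and $\bar R^{(j)}$ for its average over $\mathcal G$. For any $\mathcal H\subseteq V_j$ with $|\mathcal H|\ge\frac23|V_j|$, Lemmas 3.1 and 4.1 and the triangle inequality give

$$
N^2\Delta(x^{(j)})\lesssim LD^2+\frac D{|\mathcal H|}\sum_{i\in\mathcal H}R_i^{(j)}.\tag{5}
$$

We drop the superscript for run 1. Note that $|R_i-R_j|\le\mathrm{dist}(i,j)\le R_i+R_j$. Let $I=\{i\in\mathcal G:R_i\le9\bar R\}$. Markov's inequality gives $|I|\ge\frac89n>\frac49m$.

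*Case 1: $I\subseteq V_j$ for some $j\in\{2,3\}$.* Since $|V_j|\le\frac23m$, we may take $\mathcal H=I$ in (5). The average of $R_i^{(j)}$ over $I$ is at most $\frac98\bar R^{(j)}$.

*Case 2: both deleted sets meet $I$.* The set $I$ has at least $\lceil m/3\rceil$ members, at pairwise distance at most $18\bar R$. By the choice of $c$, its $\lceil m/3\rceil$ nearest workers are within $18\bar R$ of it. One of them lies in $I$, so $R_c\le27\bar R$.

Some $i\in I$ is also among the $\lceil m/3\rceil$ farthest workers, and $\mathrm{dist}(c,i)\le36\bar R$. Every worker $j$ in $\mathcal H=V_3\cup\{i\}$ is therefore within $36\bar R$ of $c$, and has $R_j\le63\bar R$. Moreover, $|\mathcal H|=m-\lceil m/3\rceil+1>\frac23m$. Thus (5) applies to run 1 with this set.

In both cases,

$$
N^2\min_j\Delta(x^{(j)})\lesssim LD^2+D\big(\bar R^{(1)}+\bar R^{(2)}+\bar R^{(3)}\big).
$$

Now apply the bound on $\Sigma_n$ from Lemma 4.2 to each run, conditionally on the earlier runs. ∎

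### 4.3 Merging Two Models

The server cannot evaluate $f$, so it merges two models by bisecting the segment between them. A wrong decision on a short interval costs little. Later levels can therefore use fewer samples, which avoids a logarithmic loss in the error.

> **Algorithm 4: $\mathrm{Merge}(x,x')$, with parameters $k$ and $T$.**
>
> Set $J=\lceil\log_2T\rceil$, $v=x'-x$ and $I_1=[0,1]$. For $j=1,\dots,J$:
>
> 1. Let $\gamma_j$ be the midpoint of $I_j$.
> 2. Compute the estimate $\hat\psi_j$ of Section 3.2 at $x+\gamma_jv$ in direction $v$, with batch size $B_j=\lceil2^{-j}T/(16k)\rceil$.
> 3. Let $I_{j+1}$ be the closed left half of $I_j$ if $\hat\psi_j\ge0$, and the closed right half otherwise.
>
> Return $x+\hat\gamma v$, where $\hat\gamma$ is the endpoint of $I_{J+1}$ other than $\gamma_J$.

**Lemma 4.4.** *If $1\le k\le T/(16J)$, then Merge uses at most $T/4$ rounds, and its output $\hat x$ satisfies*

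$$
\mathbb Ef(\hat x)-\min\{f(x),f(x')\}\lesssim\frac{LD^2}{T^2}+\theta^{1/(pk)}\sigma D\Big(\frac kT\Big)^\rho+\sqrt\theta\,\xi D.\tag{6}
$$

*Proof.* The number of rounds is at most $2k\sum_jB_j\le T/8+2kJ\le T/4$.

The function $\phi(\gamma)=f(x+\gamma v)$ is convex and has an $LD^2$-Lipschitz derivative. Let $\epsilon_j=|\hat\psi_j-\phi'(\gamma_j)|$. Every $\gamma$ discarded at level $j$ satisfies $\hat\psi_j(\gamma-\gamma_j)\ge0$ and $|\gamma-\gamma_j|\le2^{-j}$. By convexity, $\phi(\gamma)\ge\phi(\gamma_j)-2^{-j}\epsilon_j$. Since $\gamma_j\in I_{j+1}$,

$$
\min_{I_{j+1}}\phi\le\min_{I_j}\phi+2^{-j}\epsilon_j.
$$

For $\gamma\in I_{J+1}$, the choice of endpoint ensures $\hat\psi_J(\hat\gamma-\gamma)\le0$. Hence

$$
\phi(\hat\gamma)-\phi(\gamma)\le\phi'(\hat\gamma)(\hat\gamma-\gamma)\le2^{-J}\big(\epsilon_J+2^{-J}LD^2\big).
$$

Together these give $\phi(\hat\gamma)-\min_{[0,1]}\phi\le LD^2/T^2+2\sum_j2^{-j}\epsilon_j$. Apply Lemma 3.2 conditionally at each level. Since $\rho\le1/2$, we have $\sum_j2^{-j}B_j^{-\rho}\lesssim(k/T)^\rho$, and (6) follows. ∎

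### 4.4 The Minimax Rate

> **Algorithm 5: Tuning-free robust training.**
>
> If $\delta\le1/3$, return $\mathrm{Train}([m],b,\lfloor T/2\rfloor)$.
>
> Otherwise run $\mathrm{Candidates}(\lfloor T/12\rfloor)$ and return $\mathrm{Merge}(\mathrm{Merge}(x^{(1)},x^{(2)}),x^{(3)})$, with
> $$k=\min\Big\{\lceil\ln\theta\rceil,\ \Big\lfloor\frac T{16\lceil\log_2T\rceil}\Big\rfloor\Big\}.$$

**Theorem 4.1 (Upper bound).** *Let $T\ge2$. If $\delta>1/3$, assume also that*

$$
T\ge16\lceil\log_2T\rceil\,\lceil\ln(4+4\kappa)\rceil.\tag{7}
$$

*Algorithm 5 uses at most $T$ rounds and does not depend on $L,\sigma,\xi$ or $p$. Under the assumptions of Section 2, its output satisfies*

$$
\mathbb E\Delta(\hat x)\lesssim\frac{LD^2}{T^2}+\sigma D\left(\frac{1/m+\ln(1+\kappa)}T\right)^{1-1/p}+\sqrt\kappa\,\xi D.
$$

**Theorem 4.2 (Lower bound).** *Let $b<m/2$, $T\ge1$ and $\mathcal K=[-D/2,D/2]$. For every randomized $T$-round algorithm, even one that knows all the parameters, there is an instance with linear losses satisfying Section 2, and an attack, for which*

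$$
\mathbb E\Delta(\hat x)\ge\frac D8\max\Big\{\frac\sigma{(2mT)^\rho},\ \ \sigma\big((1+\kappa)^{1/T}-1\big)^\rho,\ \ \sqrt\kappa\,\xi\Big\}.
$$

The proofs are in Appendices A.2 and B.

**Remark 4.1 (Optimality).** Since $(1+\kappa)^{1/T}-1\ge\ln(1+\kappa)/T$, Theorem 4.2 matches the last two terms of Theorem 4.1. The first term is classical. In sufficiently high dimension, every method with $T$ exact gradient queries has excess loss $\Omega(LD^2/T^2)$ on some convex $L$-smooth function over a ball of diameter $D$ (Nemirovski and Yudin, 1983; see Woodworth and Srebro, 2016, for randomized methods). Giving this function to all workers completes the lower bound. For $p=2$, all these instances also satisfy the stronger assumptions of Dahan and Levy.

**Remark 4.2 (Short horizons).** As $1+\kappa\le m$, condition (7) holds after $O(\log m\log\log m)$ rounds. Some such condition is necessary: by Theorem 4.2, the stated rate fails when $T=o(\ln(1+\kappa))$. Without (7), for $p=2$ and all $T\ge112$, Appendix A.2 proves the same bound with $\kappa$ in place of $\ln(1+\kappa)$. This still improves on (1).

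**Remark 4.3 (Knowledge of $\delta$).** An algorithm that knows neither $b$ nor $\xi$ cannot satisfy Theorem 4.1. Take $m\ge3$, $\mathcal K=[-1,1]$ and $L=\sigma=0$. Let one worker always report $-m$ and the others report $1$. If that worker is Byzantine, the bound with $b=1$ and $\xi=0$ forces the output $-1$. If it is honest, the bound with $b=0$ forces the output $1$.

**Remark 4.4 (Cost).** Slot $s$ of the lifted sums is zero before round $s$ and constant afterwards. Past slots thus contribute one running scalar to each squared distance. With linear-time selection, the server needs $O(md)$ operations per round, besides step 2 of Algorithm 2. The exception is the first run of Algorithm 3, where the pairwise distances cost $O(m^2d)$ per round.

## Conclusions and Future Work

Near the breakdown point, the optimization error does not grow, the noise error grows like $\sqrt{\ln\kappa}$, and the heterogeneity error grows like $\sqrt\kappa$. One algorithm attains all three rates without knowing $L$, $\sigma$ or $\xi$.

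We leave open the exact rate for horizons that violate (7), and whether the cost per round can be $O(md)$ for every $\delta$. We have not optimized the constants or evaluated the method empirically.

## A Synchronous Training Analysis

### A.1 Proof of Lemma 4.1

Let $\varepsilon_s=\hat g_s-\nabla f(q_s)$ and $a_t=t(t+1)/2$. Write $E=(E_1,E_2,E_3)$ for the three blocks of $E$. The updates satisfy

$$
a_ty_t=a_{t-1}x_{t-1}+tw_{t-1},\qquad a_t(x_t-y_t)=t(w_t-w_{t-1}).
$$

Convexity therefore gives

$$
\begin{aligned}
a_tf(x_t)&\le a_tf(y_t)+t\langle\nabla f(x_t),w_t-w_{t-1}\rangle,\\
a_tf(y_t)&\le a_{t-1}f(x_{t-1})+tf(x^*)+t\langle\nabla f(y_t),w_{t-1}-x^*\rangle.
\end{aligned}
$$

Add these inequalities, substitute $\nabla f(q_s)=\hat g_s-\varepsilon_s$, and sum over $t$. By the definition of the lift,

$$
a_N\Delta(x_N)\le\sum_{t\le N}\big(t\langle\hat g_{2t-1},w_t-x^*\rangle+\beta_t\big)-\langle E_1,w_0-x^*\rangle-DE_2.\tag{8}
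$$

The optimality condition for $w_t$, which also holds when $\Lambda_{t-1}=0$, yields

$$
t\langle\hat g_{2t-1},w_t-x^*\rangle\le\frac{\Lambda_{t-1}}2\big(\|w_{t-1}-x^*\|^2-\|w_t-x^*\|^2\big)-\frac{\Lambda_{t-1}}2\ell_t^2.
$$

Since $\Lambda_t$ is nondecreasing, the first term on the right sums to at most $\Lambda_ND^2/2$. Since $\ell_t\le D$, the update of $\Lambda_t$ gives

$$
\beta_t-\frac{\Lambda_{t-1}}2\ell_t^2\le\frac32D^2(\Lambda_t-\Lambda_{t-1}).
$$

Thus (8) implies

$$
a_N\Delta(x_N)\le2\Lambda_ND^2+D\|E_1\|+D|E_2|.\tag{9}
$$

To bound $\Lambda_N$, let $\nu_t=t\|\varepsilon_{2t}-\varepsilon_{2t-1}\|$ and $U_t=[\Lambda_t-4L]_+$. Smoothness and $\|x_t-y_t\|=2\ell_t/(t+1)$ give $\beta_t\le2L\ell_t^2+\nu_t\ell_t$. If $U_t>U_{t-1}$, then $\Lambda_t=U_t+4L>\Lambda_{t-1}$, and

$$
(U_t-U_{t-1})D^2\le(\Lambda_t-\Lambda_{t-1})D^2=\beta_t-\frac{\Lambda_t}2\ell_t^2\le\nu_t\ell_t-\frac{U_t}2\ell_t^2\le\frac{\nu_t^2}{2U_t}.
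$$

Hence $U_t^2-U_{t-1}^2\le\nu_t^2/D^2$ for every $t$. As $\sum_t\nu_t^2\le2\|E_3\|^2$, we obtain $\Lambda_N\le4L+\sqrt2\|E_3\|/D$.

Substituting into (9) and applying Cauchy–Schwarz gives $a_N\Delta(x_N)\le8LD^2+\sqrt{10}\,D\|E\|$. The lemma follows from $a_N\ge N^2/2$. ∎

### A.2 Proof of Theorem 4.1

*The case $\delta\le1/3$.* Lemma 3.1 with $\mathcal H=\mathcal G$ gives

$$
\|E\|\lesssim\frac{\Sigma_b}m+\Big\|\frac1n\sum_{i\in\mathcal G}M_{2N}^i-P_{2N}\Big\|,
$$

where $\Sigma_0=0$. Lemmas 4.1 and 4.2, together with $m/2<n\le m$, yield

$$
\mathbb E\Delta(x_N)\lesssim\frac{LD^2}{N^2}+\sigma D\Big(\frac{1/m+\delta}N\Big)^\rho+\sqrt\delta\,\xi D.
$$

The claim follows because $N\ge T/3$ and $\delta\le\kappa/(1+\kappa)\le\ln(1+\kappa)\le\kappa$.

*The case $\delta>1/3$.* Here $\kappa>1$, so $8<\theta\le8\kappa$. Assume for now only that $T\ge112$, which (7) implies. Then $T\ge16\lceil\log_2T\rceil$, so $k\ge1$.

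The three training runs use at most $T/2$ rounds in total, and each merge uses at most $T/4$. Apply Lemma 4.4 twice, each time conditionally on the past. In the second application we use, conditionally on the candidates, that $\mathbb E\min\{W,c\}\le\min\{\mathbb EW,c\}$. This bounds $\mathbb E\Delta(\hat x)$ by $\mathbb E\min_j\Delta(x^{(j)})$ plus a constant times the right side of (6). By Lemma 4.3,

$$
\mathbb E\Delta(\hat x)\lesssim\frac{LD^2}{T^2}+\theta^{1/(pk)}\sigma D\Big(\frac kT\Big)^\rho+\sqrt\kappa\,\xi D.\tag{10}
$$

Under (7), $k=\lceil\ln\theta\rceil$. Then $\theta^{1/(pk)}\le e$ and $k\lesssim\ln(1+\kappa)$, which proves the theorem.

For the bound in Remark 4.2, take $p=2$ in (10). The factor $\theta^{1/(2k)}\sqrt k$ equals $\sqrt\theta$ if $k=1$. For $k\ge2$ it is at most $\theta^{1/4}\sqrt{\lceil\ln\theta\rceil}$. In both cases it is $O(\sqrt\kappa)$. ∎

## B Lower Bound Analysis

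*Proof of Theorem 4.2.* Two-point distributions are standard in Byzantine lower bounds (Karimireddy et al., 2021, 2022). We use them with an attack that mirrors entire histories.

Let $n=m-b$ and $f_i(x;z)=zx$. An honest worker's messages are then its samples. Call the sequence of $T$ messages of a worker its *record*. Draw the following independently:

- a uniform sign $\varsigma\in\{-1,1\}$;
- base records $\zeta^1,\dots,\zeta^n\in\{0,a\}^T$, with laws specified below;
- a uniform assignment of the workers to $n$ numbered honest roles and $b$ numbered Byzantine roles.

Honest role $j$ has record $\varsigma\zeta^j$. Thus $f(x)=\varsigma\mu x$, where $\mu$ is the mean of a base sample, averaged over the honest roles.

*The attack.* Byzantine roles send $0$ until they are used. When an honest role first sends a nonzero value, it is paired with the first unused Byzantine role, if one remains. Starting in that round, the partner sends the negatives of the honest role's messages. The partner of role $j$ then has record $-\varsigma\zeta^j$. No future sample is needed.

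Let $\mathcal E$ be the event that at most $b$ base records are nonzero. On $\mathcal E$, the multiset of all $m$ records consists of $\zeta^j$ and $-\zeta^j$ for each nonzero $\zeta^j$, padded with zero records. This multiset does not depend on $\varsigma$, and it is assigned to the workers in uniformly random order.

Conditionally on any base records in $\mathcal E$, the output $\hat x$ is therefore independent of $\varsigma$. Since $\Delta(\hat x)=\mu(\varsigma\hat x+D/2)\ge0$,

$$
\mathbb E\Delta(\hat x)\ge\Pr(\mathcal E)\,\frac{\mu D}2.\tag{11}
$$

By averaging, the same bound holds for some fixed sign and assignment.

*Noise.* Let all base samples be independent, equal to $a$ with probability $\omega\in(0,1)$ and to $0$ otherwise. The data are homogeneous, and the $p$-th central moment is at most $2a^p\omega(1-\omega)$. Take $a=\sigma(2\omega(1-\omega))^{-1/p}$. Because $1/p\ge\rho$,

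$$
\mu=a\omega\ge\frac\sigma2\Big(\frac\omega{1-\omega}\Big)^\rho.
$$

With $\omega=1/(2mT)$, all records vanish with probability at least $1/2$. Then (11) gives the first bound.

The other two bounds are trivial if $b=0$, so let $b\ge1$. Choose $\omega=1-(1+\kappa)^{-1/T}$. A base record is nonzero with probability $\kappa/(1+\kappa)=b/n$, so the number of nonzero records is binomial with mean $b$. A binomial distribution with an integer mean has that mean as a median (Kaas and Buhrman, 1980). Hence $\Pr(\mathcal E)\ge1/2$. Since $\omega/(1-\omega)=(1+\kappa)^{1/T}-1$, inequality (11) gives the second bound.

*Heterogeneity.* Let $b$ base records equal $(a,\dots,a)$, where $a=\xi n/\sqrt{b(n-b)}$, and let the rest vanish. There is no noise, the heterogeneity is exactly $\xi$, and $\mathcal E$ always holds. Here $\mu=ab/n=\sqrt\kappa\,\xi$, so (11) gives the third bound. ∎
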